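# Optimal Dynamic Programs for Joint Dependency Parsing and Named Entity Recognition

Claude

*Autonomous unpublished manuscript*

## Abstract

Dependency trees can guide named entity recognition (NER). Jie, Muis and Lu (2017) restrict entities to the *valid spans* of a given tree, and leave open the joint prediction of trees and entities. We determine the exact cost of doing this by dynamic programming. For $n$ words and entities of length at most $L$, the smallest dynamic program that couples a projective parser to a semi-Markov model through shared word tags has size $\Theta(n^3L^3)$. Requiring valid spans lowers this to $\Theta(\min(n^3L^2,n^4))$. The lower bounds are unconditional.

We also prove a general theorem. For every tagged annotation scheme that is definable in monadic second-order logic and can be stretched by inserting words, the optimal exponent is one plus the treewidth of its annotations, word order included. It is attained without spurious ambiguity. The same method shows that the known parsers for projective, 1-endpoint-crossing and well-nested trees are optimal dynamic programs.

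## Introduction

Named entity recognition and dependency parsing describe overlapping aspects of a sentence. Jie, Muis and Lu (2017) observed that the two ends of an entity are almost always joined by a left-to-right chain of dependency arcs. Their dependency-guided model (DGM) admits only such spans, which include 99.6% of their test entities under the treebank parses. A variant, DGM-S, admits only spans whose ends are joined by one arc. Given the tree, DGM runs in linear time on average, although its worst case is that of a semi-Markov CRF.

The tree must be known in advance, so a parsing error can exclude the correct entity. Those authors therefore proposed joint prediction as future work. To see the difficulty, consider "*the Bank of England raised rates*". The entity score links *the* to *England*, while the arc from *raised* to *Bank* enters the entity in the middle. The two links cross, and cubic-time parsing relies on the absence of crossings.

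Two questions follow: 1) what does exact joint inference cost, with and without guidance, and 2) what determines this cost for other combinations of structures?

Our contributions are the following.

- We give matching upper and lower bounds for the joint versions of all four models compared by Jie, Muis and Lu (Theorem 2 and Table 1). In the joint setting, guidance saves a factor of order $\max(L,L^3/n)$ even in the worst case.
- We determine the optimal exponent of every definable, stretchable annotation scheme with word tags (Theorem 1).
- We prove that three standard dependency parsers are optimal among dynamic programs, even with plain arc scores (Theorem 3).

| Entity model | Tree given (worst case) | Tree predicted jointly |
|---|---|---|
| Linear-chain CRF | $O(n)$ | $\Theta(n^3)$ |
| DGM-S | $O(n)$ | $\Theta(n^3)$ |
| DGM | $O(nL)$ | $\Theta(\min(n^3L^2,\,n^4))$ |
| Semi-Markov CRF | $O(nL)$ | $\Theta(n^3L^3)$ |

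*Table 1: Sizes of dynamic programs for fixed label sets. The middle column is from Jie, Muis and Lu (2017).*

The general theorem applies well beyond NER. Within its scope, a second task can be added to a model at no asymptotic cost exactly when its links do not raise the treewidth.

## Related Work

Semi-Markov CRFs were introduced by Sarawagi and Cohen (2004). Finkel and Manning (2009) predicted entities jointly with constituency trees. Shi and Lee (2020) gave a cubic joint decoder for dependency trees and flat expressions, whose internal arcs are fixed by convention. Lou, Yang and Tu (2022) treated nested entities as constituents of lexicalized trees, using the $O(n^4)$ algorithm of Eisner and Satta (1999). Valid spans have unrestricted internal structure and need not be constituents. Our upper bounds for them build on that algorithm and on Eisner (1996).

Another line of work improves a given dynamic program by transforming its rules (Eisner and Blatz 2007; Vieira, Cotterell and Eisner 2021). Gildea (2011) connected the best factorization of an individual rule to treewidth. These results do not exclude a faster program with unrelated items. Conditional lower bounds are known for context-free recognition (Abboud, Backurs and Vassilevska Williams 2015). We know of no earlier optimality proof for the dependency models considered here.

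We model dynamic programs as semiring circuits, following Jerrum and Snir (1982) and Jukna (2015). The closest result is by Komarath, Pandey and Rahul (2022): the homomorphism polynomial of a fixed graph of treewidth $w$ has monotone complexity $\Theta(n^{w+1})$. We borrow their idea of reading a tree decomposition off a derivation. Korhonen (2021) used random solutions to defeat the separators of a circuit for independent sets, and our counting argument is in that spirit. Our setting adds word order, global constraints and structures that grow with the sentence.

Our general upper bound combines the recursion of Arnborg, Corneil and Proskurowski (1987) with the logical types used in Courcelle's (1990) theorem. That theorem does not apply directly, because the graph of all candidate arcs is complete.

## Background

### Dependency Trees and Valid Spans

Words occupy the positions $[n]=\{1,\dots,n\}$. Edges $ab$ and $cd$ *cross* if $a<c<b<d$. The root word of a dependency tree receives a root arc from position $0$. The tree is *projective* if no two arcs cross. The *yield* of a word is the set of its descendants, including itself.

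A span $[i,j]$ is *valid* if the undirected tree contains an increasing path from $i$ to $j$. Single words are valid.

### Dynamic Programs

A *part* is a tuple of positions with a label from a fixed finite set. The label determines the length of the tuple. Examples are an arc $(h,m)$, a root arc $(m)$, a typed segment $(i,j)$ and a *transition* $(p,p+1)$. An *annotation* of length $n$ is a set of parts that includes all $n-1$ transitions.

Each word $p$ also receives a freely chosen tag $t_p$, such as a part of speech, from a fixed set of size $q$. An *output* is an annotation whose parts are marked with the tags of their positions. The case $q=1$ is the untagged model. Every marked part $e$ has an arbitrary real score $\theta_e$. For a set $Y$ of outputs, decoding and training require

$$\max_{y\in Y}\sum_{e\in y}\theta_e \qquad\text{and}\qquad Z=\sum_{y\in Y}\prod_{e\in y}\exp\theta_e .$$

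Consider a circuit with binary gates $\oplus$ and $\otimes$, whose inputs are parts or constants. A *derivation* is a tree obtained by starting at the output gate and following one child of each $\oplus$ and both children of each $\otimes$. It *produces* the multiset of parts at its leaves.

The circuit is a *dynamic program for $Y$* if its derivations produce exactly the members of $Y$. It is *unambiguous* if each member is produced once, in which case it computes both quantities above when its constants are the semiring unit. Its *size* is its number of gates. Forbidding a set of parts never increases the size.

This definition covers every correct circuit over $(+,\times)$ with positive constants, since monomials cannot cancel. It also covers every correct circuit over $(\max,+)$. Indeed, scaling the scores removes the effect of constants and shows that the produced vectors have the same convex hull as the indicator vectors of $Y$. The integer points of that hull are exactly its vertices, which are those indicator vectors.

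### Treewidth

The *treewidth* of a graph is the least $w$ such that it has a chordal supergraph with no clique larger than $w+1$. Equivalently, it has a tree decomposition with bags of size at most $w+1$. We use these standard facts (Golumbic 1980; Courcelle and Engelfriet 2012).

- Noncrossing graphs have treewidth at most 2, and taking minors does not increase treewidth.
- A chordal graph has a perfect elimination order ending with any chosen clique. In such an order, two vertices are adjacent whenever some path between them has all inner vertices earlier than both.
- The intersection graph of subtrees of a tree is chordal, and pairwise intersecting subtrees share a node.

## Our Model

### Joint Parsing and NER

In the joint *semi-Markov* model, an annotation consists of a projective tree and a partition of $[n]$ into typed segments of length at most $L$. The two layers interact through the tags. Joint *DGM* requires every segment to be valid. Joint *DGM-S* requires an arc between the ends of every multiword segment. The joint *linear-chain* model has no segments and encodes entities in the tags.

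Segment scores may also depend on the type of the preceding segment. This changes only constant factors, so we omit it from the notation.

### General Annotation Schemes

A *scheme* is a nonempty set of annotations. The graph $G_y$ of an annotation $y$ joins two positions whenever they occur in a common part. In particular, it contains the path $1,2,\dots,n$. The *width* of a scheme is the supremum of the treewidths of its graphs.

**Definition 1.** A scheme is *definable* if membership is expressed by a sentence of monadic second-order logic (MSO), with quantification over positions, parts and sets of these.

Being a tree, projectivity, validity, well-nestedness, bounded gap degree and the 1-endpoint-crossing property are all definable.

**Definition 2.** A scheme is *stretchable* if the following holds. Take any annotation $y$ of length $m$ in the scheme, and positions $1<f(1)<\dots<f(m)<n$ at least three apart. Put $X_u=\{f(u)-1,f(u),f(u)+1\}$. Then some annotation of length $n$ in the scheme has an edge between $X_u$ and $X_v$ for every edge $uv$ of $G_y$.

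For example, a dependency scheme is stretchable if a new leaf can always be inserted next to its head while keeping the other parts. Attach the words between $f(u)$ and $f(u+1)$ to $f(u)$, and the outer words to $f(1)$ or $f(m)$. The arc to $f(u+1)-1$ then replaces the transition $(u,u+1)$. Some condition of this kind is needed, since arcs of bounded length permit linear-size programs whatever the width.

## Time Complexity

### The Optimal Exponent

**Theorem 1.** *Fix $q\ge2$ and a definable, stretchable scheme of width $w$. If $w$ is finite, the smallest dynamic program for length $n$ has size $\Theta(n^{w+1})$, and an unambiguous program attains this bound. If $w$ is infinite, there is no dynamic program of polynomial size.*

The proof uses three lemmas. The first gives the upper bound.

**Lemma 1.** *For any fixed $q\ge1$, a definable scheme of width at most $w$ has an unambiguous dynamic program of size $O(n^{w+1})$.*

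**Proof.** We first choose a canonical decomposition. Let $y$ be any annotation, let $C\ne\emptyset$ be connected in $G_y$, and let $\partial C$ be its set of outside neighbors. Call $C$ *good* if the graph on $C\cup\partial C$, with $\partial C$ made a clique, has treewidth at most $w$.

Suppose $C$ is good. Take a chordal supergraph witnessing this, and a perfect elimination order ending with $\partial C$. Let $v$ be the last vertex of $C$. Since $C$ is connected, $\partial C\cup\{v\}$ is a clique, so $|\partial C|\le w$. Every component of $C\setminus\{v\}$ has its boundary in this clique and is therefore good. Define the *pivot* of $C$ as its leftmost vertex whose removal leaves only good components.

The *fragment* of $C$ is the structure formed by the parts that meet $C$, with constants naming $\partial C$ from left to right. Goodness and the pivot are MSO-definable in the fragment. Treewidth at most $w$ is described by finitely many excluded minors, and word order is generated by the transitions and the order of the constants.

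Fix a quantifier rank large enough for these formulas and for the sentence $\varphi$ defining the scheme. The *type* of a structure is the set of MSO sentences of that rank which it satisfies. With at most $w+1$ constants there are finitely many types. By the composition theorem for MSO, the type of a structure obtained by gluing pieces along constants, or by forgetting constants, is determined by the types of the pieces (Courcelle and Engelfriet 2012).

The program has items $[C,B,t,\tau]$. Here $|B|\le w$, the set $C$ is a union of maximal intervals of $[n]\setminus B$, the tuple $t$ gives the tags of $B$, and $\tau$ is a type. Every good set has this form with $B=\partial C$, because $G_y$ contains all transitions. The item is to generate the tagged fragments of type $\tau$ in which $C$ is good, has boundary $B$, and has boundary tags $t$. A rule for it chooses:

1. a position $v\in C$ and its tag;
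2. items whose sets partition $C\setminus\{v\}$, with boundaries inside $B\cup\{v\}$ and consistent tags;
3. a set of parts that contain $v$ and lie inside $B\cup\{v\}$, including all such transitions.

These choices determine the type of the union, with $v$ as an extra constant. Keep the rule exactly when this type says that $C$ is connected and good, with boundary $B$, pivot $v$ and type $\tau$.

The positions of a part form a clique, so a part meets at most one component of $C\setminus\{v\}$. Hence a fragment determines its rule and its subfragments. By induction on $|C|$, each item generates precisely its fragments, once each. The output sums the items with $C=[n]$ whose types contain $\varphi$.

There are $O(n^{w+1})$ choices of $(B,v)$. Each leaves at most $w+2$ intervals, so the remaining choices number $O(1)$. ∎

For lower bounds, we divide the sentence into *sites*, each with the same fixed finite set $\Sigma$ of *states*. We use two kinds.

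- **Word sites**, for $q\ge2$. Each position is a site and its states are the tags. A part *touches* its own positions.
- **Block sites**, for $q=1$ and outputs containing a dependency tree. Cut the sentence into blocks of $c+1$ words, written $\langle0\rangle,\dots,\langle c\rangle$. Leftover words belong to no site. A state is a tree on the block rooted at $\langle0\rangle$, and $\Sigma$ includes all projective ones. An output realizes a state if it contains its arcs. A part *touches* a site if some state of the site never occurs in an output together with that part.

For a gate $g$, let $Y_g$ be the set of outputs that have a derivation using $g$. Let $F(g)$ be the set of sites having a state that no member of $Y_g$ realizes.

A product node of a derivation divides the parts into three *sides*: below its left child, below its right child, and elsewhere. A site is *exposed* at that node if parts from two sides touch it. A site is exposed at a leaf if the part at that leaf touches it.

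**Lemma 2.** *A site exposed at an occurrence of $g$ belongs to $F(g)$.*

**Proof.** For an input gate this is immediate. For a product gate, we may take each of the three sides from a different derivation through $g$. The result is again a derivation, so it produces an output. Call this *mixing*.

Suppose two sides of one derivation give a word the tag $t$, and some side of another derivation gives it $t'\ne t$. That side can be mixed with at least one of the first two, giving the word two tags. This is impossible, so the tag is $t$ throughout $Y_g$.

Now take a block site outside $F(g)$. Each output has exactly one arc entering a given word. By mixing, that arc is on the same side in every derivation through $g$. For $1\le r<c$, both $\langle r\rangle\to\langle r+1\rangle$ and its reverse occur in $Y_g$. They lie on the same side, since otherwise mixing creates a cycle.

Thus one side holds the arcs entering $\langle1\rangle,\dots,\langle c\rangle$, and every state occurs on that side. A touching part on another side could be mixed with the state it excludes. So the site is not exposed. ∎

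Let $H$ be a fixed connected graph with at least two vertices. A *placement* assigns disjoint nonempty sets of sites $X_u$ to its vertices. Given an output, call two sites adjacent if one of its parts touches both. The output *contains* the placement if each $X_u$ is connected, and $X_u$ is adjacent to $X_v$ for each edge $uv$ of $H$.

**Lemma 3.** *Suppose we can draw a random placement, and a random output containing it, such that:*

*(a) given the placement, all but a fixed number of sites have independent uniform states;*

*(b) every chordal supergraph of $H$ has a clique $U$ such that, uniformly over sets $F$ of sites,*

$$\Pr[F\text{ meets }X_u\text{ for all }u\in U]=O(|F|^{|U|}/M).$$

*Then every dynamic program has size $\Omega(M)$.*

**Proof.** Take a derivation of the random output and suppress its sum nodes. For each site, take the smallest subtree containing the leaves that touch it. The site is exposed at every node of this subtree.

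Let $D_u$ be the union of these subtrees over $X_u$. Each $D_u$ is a subtree, and $D_u$ meets $D_v$ for every edge $uv$. Their intersection graph is thus a chordal supergraph of $H$. It has a clique $U$ as in (b), whose subtrees share a node. By Lemma 2, there is a gate $g$ such that the output lies in $Y_g$ and $F(g)$ meets $X_u$ for all $u\in U$.

Put $\rho=1-1/|\Sigma|$. By (a), given the placement, the output lies in a fixed $Y_g$ with probability $O(\rho^{|F(g)|})$. A union bound over gates and the finitely many cliques gives

$$1\le\sum_g\sum_U O\!\left(\rho^{|F(g)|}\,|F(g)|^{|U|}/M\right).$$

Since $\rho^x x^{|U|}$ is bounded for $x\ge0$, each gate contributes $O(1/M)$. ∎

**Proof of Theorem 1.** Lemma 1 gives the upper bound. For the lower bound, fix any annotation $y$ of length $m\ge2$ in the scheme, and let $H=G_y$ have treewidth $d$. Draw $f(1),\dots,f(m)$ independently and uniformly from separated ranges of length $\Theta(n)$. Stretch $y$ to these positions and tag the words uniformly at random.

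With word sites, the output contains the placement of Definition 2. Every chordal supergraph of $H$ has a clique of size $d+1$. A fixed set $F$ meets each $X_u$ with probability $O(|F|/n)$, independently over $u$. Lemma 3 gives $\Omega(n^{d+1})$. Take $d=w$ if $w$ is finite, and $d$ arbitrarily large otherwise. ∎

### Joint Parsing and NER

**Theorem 2.** *Fix $q\ge2$. Uniformly for $1\le L\le n$, the smallest dynamic programs have size*

- *$\Theta(n^3)$ for the joint linear-chain and DGM-S models;*
- *$\Theta(\min(n^3L^2,n^4))$ for joint DGM;*
- *$\Theta(n^3L^3)$ for the joint semi-Markov model.*

*All upper bounds are attained unambiguously. The first two statements also hold for $q=1$.*

We need two facts about noncrossing trees.

**Lemma 4.** *(a) In a projective tree, a span is valid if and only if it induces a connected subgraph. (b) Every noncrossing forest on the positions extends to a projective tree.*

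**Proof.** (a) Suppose an increasing path joins $i$ to $j$. A word strictly under one of its arcs cannot leave that arc's interval without visiting an endpoint. So every word of $[i,j]$ is connected to the path within $[i,j]$.

Conversely, suppose the path from $i$ to $j$ stays in $[i,j]$. Its first leftward step would land strictly under one of its earlier arcs. It could then reach $j$ only by crossing that arc or repeating a vertex. So the path is increasing.

(b) Add edges between consecutive positions in different components until the forest is connected. These edges cross nothing. Root the tree at the first word. ∎

**Proof of Theorem 2.** We give the upper bounds first.

*The bound $O(n^3)$.* In the linear-chain and DGM-S models, every edge of $G_y$ is a transition or an arc. So $G_y$ is noncrossing and Lemma 1 applies with $w=2$. Here and in the next case, the length bound is imposed afterwards by forbidding long segments.

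*The bound $O(n^4)$ for DGM.* By Lemma 1 it suffices to show that the width is at most 3. By Lemma 4, each segment has a unique *head*, the word whose parent is outside it. The yield $[a,b]$ of a segment head $h$ is a union of segments. We show by induction that the graph on $[a,b]$ has a decomposition of width at most 3 with a bag containing $a,h,b$.

Let $[i,j]$ be the segment of $h$. The rest of $[a,b]$ consists of yields $[a_d,b_d]$ of segment heads $d$ with parents $p_d\in[i,j]$. The only edges leaving such a yield are the arc to $d$ and the transitions at its ends. Add the bag $\{a_d,d,b_d,p_d\}$ to its inductive decomposition. The result can be attached to any bag containing $a_d,b_d,p_d$, so we may replace the yield by a clique on those vertices.

In the remaining graph, remove the edge contributed by the segment $(i,j)$. By projectivity, what is left is noncrossing and has no edge passing over $h$. Its portion on $[a,h]$, with the edge $ah$ added, has a decomposition of width at most 2. Adding $i$ to every bag gives width at most 3 and a bag containing $a,i,h$. The portion on $[h,b]$ likewise has a bag containing $h,j,b$. Connect these two bags through $\{a,i,h,j\}$ and $\{a,h,j,b\}$. This covers the removed edge and completes the induction.

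*The bounds $O(n^3L^3)$ and $O(n^3L^2)$.* Give the gap after word $r$ a value $\gamma_r$. It is $\bot$ at a segment boundary, including $r=0$ and $r=n$. Otherwise it is $(i,t_i)$, where $i$ starts the current segment.

The *record* of word $p$ is $(\gamma_{p-1},t_p,\gamma_p)$. Its *opening* $o_p$ is $(p,t_p)$ if $\gamma_{p-1}=\bot$, and $\gamma_{p-1}$ otherwise. We require $\gamma_p\in\{\bot,o_p\}$ and an opening position greater than $p-L$. Each word then has $O(L)$ records, and consistent sequences of records correspond bijectively to tagged segmentations. If $\gamma_p=\bot$, let $\mu_p$ be the sum over types of the segment part ending at $p$. Otherwise let $\mu_p$ be the semiring unit $1$.

Now use Eisner's recursion, with $R(p,p)=\mu_p$ and $\Lambda(p,p)=1$:

$$
\begin{aligned}
I_\delta(s,e)&=\mathrm{arc}_\delta(s,e)\otimes\bigoplus_{s\le r<e}R(s,r)\otimes\mathrm{trans}(r,r+1)\otimes\Lambda(r+1,e),\\
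R(s,e)&=\bigoplus_{s<m\le e}I_\rightarrow(s,m)\otimes R(m,e),\\
\Lambda(s,e)&=\bigoplus_{s\le m<e}\Lambda(s,m)\otimes I_\leftarrow(m,e).
\end{aligned}
$$

Here $\delta$ is the direction of the arc. The goal is $\bigoplus_p\Lambda(1,p)\otimes\mathrm{root}(p)\otimes R(p,n)$.

An $I$ item stores the records of both ends. An $R$ or $\Lambda$ item stores the record of its head. At its other end it stores only the tag and the value of the outer gap. The sums also range over these data, which must agree where items meet.

Every tree has one derivation, which uses each $R(p,p)$ once and splits each gap once. Each rule involves three positions and three records or gap values. This gives $O(n^3L^3)$ for the semi-Markov model.

For DGM, add a condition to the first rule:

$$\gamma_r\ne\bot\ \Longrightarrow\ o_s=o_e. \tag{1}$$

That rule matches the arcs bijectively with the gaps, each arc with a gap beneath it. A segment $[i,j]$ has $j-i$ inner gaps, and it is connected exactly when it contains $j-i$ arcs. This happens exactly when all its inner gaps are matched with arcs inside it. By Lemma 4, condition (1) is therefore equivalent to validity of all segments.

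Consider an $R$ or $\Lambda$ item with head $h$ in a complete derivation. Unless its outer gap is an end of the sentence, that gap is later split by an arc spanning the whole item. By (1), its value is $\bot$ or $o_h$. After discarding all other items, each rule has only two free records. The size is $O(n^3L^2)$.

*The lower bound for DGM.* Forbid all but one tag, and use block sites with $c=5$ and projective states. Call $\langle1\rangle,\dots,\langle4\rangle$ *interior*. An arc or segment joining an interior word to a word outside the block touches the site, for the following reasons.

- An arc of this kind crosses $\langle0\rangle\to\langle5\rangle$.
- If all other words of the block are children of $\langle0\rangle$, an interior word has no tree neighbor to its right. It cannot start a valid multiword segment.
- If $\langle0\rangle\to\langle5\rangle$ and the interior words are children of $\langle5\rangle$, an interior word has no tree neighbor to its left. It cannot end such a segment.

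Assume $L\ge60$, and put $N=\lfloor n/60\rfloor$ and $\ell=\lfloor L/60\rfloor$. Draw site numbers $a,m,b,h$ uniformly from $(N,2N]$, $(3N,4N]$, $(5N,6N]$ and $(7N,8N]$, and draw $s,s'$ uniformly from $[\ell]$, all independently. Set $i=m-s$, $j=m+s$, $i'=h-s'$ and $j'=h+s'$.

Write $a_1,\dots,a_4$ and $b_1,\dots,b_4$ for the interior words of sites $a$ and $b$. In each of the other six sites, name the word $\langle1\rangle$ after the site. The order is

$$a_1\ a_2\ a_3\ a_4\quad i\ \ m\ \ j\quad b_1\ b_2\ b_3\ b_4\quad i'\ \ h\ \ j'.$$

The following edges form a noncrossing tree on these words:

$$a_1j',\ a_2h,\ a_3m,\ a_4i,\ im,\ mj,\ jb_1,\ mb_2,\ mh,\ b_3h,\ b_4i',\ i'h,\ hj'.$$

Temporarily delete $\langle1\rangle,\dots,\langle5\rangle$ from every other site, and extend these edges to a projective tree by Lemma 4. Reinsert the deleted words with independent uniform states. This preserves projectivity.

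Take $[i,j]$ and $[i',j']$ as segments, and make all other segments single words. The two long segments are valid through $m$ and $h$, and have length at most $12\ell+1\le L$.

Let $H$ have vertices $a,b,m,h,x,z$, with $X_x=\{i,j\}$, $X_z=\{i',j'\}$ and singletons otherwise. Its edges are $mh$ and all pairs between $\{a,b\}$ and $\{m,h,x,z\}$. The output contains this placement. For a chordal supergraph of $H$ there are two cases.

- It contains $ab$. Then $\{a,b,m,h\}$ is a clique, and $F$ meets its four sets with probability at most $|F|^4/N^4$.
- It omits $ab$. Then each cycle $a,u,b,v$ has the chord $uv$, so $\{a,m,h,x,z\}$ is a clique. Given $m$, at most $|F|$ values of $s$ make $F$ meet $X_x$, and likewise for $X_z$. The probability is at most $|F|^5/(N^3\ell^2)$.

Lemma 3 gives $\Omega(\min(n^4,n^3L^2))$.

*The lower bound $\Omega(n^3)$.* Use the same trees with $s=s'=1$ and no multiword segments, and let $H$ be the triangle on $a,m,h$. This applies to all four models and every $L$. It also settles the remaining cases in which $L$ is bounded.

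*The lower bound for the semi-Markov model.* Use word sites with uniform tags. Assume $L\ge1000$, and put $N=\lfloor n/20\rfloor$ and $\ell=\lfloor L/100\rfloor$. For $r=1,\dots,6$, let $V_r$ be six consecutive words starting at a uniform position in $[2rN,(2r+1)N)$. Draw uniform residues $s_1,s_3,s_5$ modulo $\ell$. All choices are independent.

Region 3 lies between $V_2$ and $V_4$, and region 5 between $V_4$ and $V_6$. Region 1 consists of the words before $V_2$ or after $V_6$. In region $r$, put a segment boundary between $e$ and $e+1$ whenever $e\equiv s_r\pmod\ell$ and neither word lies in $V_1\cup\dots\cup V_6$. Let $W_r$ consist of all these words $e,e+1$. Every segment has length at most $2\ell+6\le L$, and the six sets $V_r$ lie in distinct segments.

Draw three groups of edges:

1. the hexagon $V_1V_2\cdots V_6$ and the triangle $V_1V_3V_5$, without crossings, using distinct endpoints among the four middle words of each $V_r$;
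2. for each $r$, an edge from the first word of $V_r$ to the first word of its segment, and one from its last word to the last word of its segment;
3. an edge from the first word of $W_1$ to the last.

These form a noncrossing matching. Extend it to a projective tree.

Each $V_r$ is connected by transitions. Each $W_r$ is connected by transitions and segments, together with the last edge when $r=1$. The segments containing $V_2,V_4,V_6$ make $W_1,W_3,W_5$ pairwise adjacent. The second group joins $W_r$ to $V_{r-1},V_r,V_{r+1}$, with indices modulo 6. Let $H$ be the resulting graph on these nine sets.

Every chordal supergraph of $H$ has a clique of size six. To see this, take a perfect elimination order and the earliest of the six vertices with odd index. Rotations, and the exchange of $V_r$ with $W_r$ for all odd $r$, are automorphisms of $H$. So we may assume this vertex is $V_1$. Its later neighbors include $V_3,V_5,W_1$. They also include $V_2$ if that vertex is later, and otherwise $W_3$, through the path $V_1,V_2,W_3$. Likewise they include $V_6$ or $W_5$. These five later neighbors form a clique with $V_1$.

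At least three members of this clique are sets $V_r$. A fixed $F$ meets $V_r$ with probability at most $6|F|/N$. It can meet $W_r$ only if $s_r$ lies in a fixed set of at most $2|F|$ residues. By independence and $\ell\le N$, it meets all six members with probability $O(|F|^6/(N^3\ell^3))$. Lemma 3 gives $\Omega(n^3L^3)$. ∎

## Results and Discussions

### Optimality of Existing Parsers

A tree is *1-endpoint-crossing* if, for each arc, all arcs crossing it share an endpoint. It has *gap degree at most $k$* if each yield is a union of at most $k+1$ intervals. It is *well-nested* if there are no positions $a<b<c<d$ with $a,c$ in one yield and $b,d$ in a disjoint yield.

With arc scores, dynamic programs of the following sizes are known:

- $O(n^3)$ for projective trees (Eisner 1996);
- $O(n^4)$ for 1-endpoint-crossing trees (Pitler, Kannan and Marcus 2013);
- $O(n^{2k+5})$ for well-nested trees of gap degree at most $k$ (Gómez-Rodríguez, Carroll and Weir 2011).

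**Theorem 3.** *With arc scores alone and no tags, the smallest dynamic programs for these classes have sizes $\Theta(n^3)$, $\Theta(n^4)$ and, for every fixed $k\ge1$, $\Theta(n^{2k+5})$. Each bound is attained unambiguously.*

**Proof.** We first show that any tree $y$ in the class forces size $\Omega(n^{w+1})$, where $w\ge1$ is the treewidth of $G_y$. We use block sites with a state that prevents $\langle2\rangle$ from having a child outside its block.

For the first two classes take $c=5$ and projective states. A state containing $\langle0\rangle\to\langle5\rangle$ and $\langle1\rangle\to\langle4\rangle$ works, since an outgoing arc would cross both.

For the third class take $c=2k+3$. Add to the projective states one in which $\langle2\rangle$ has children $\langle4\rangle,\langle6\rangle,\dots,\langle2k+2\rangle$, and all remaining words are children of $\langle0\rangle$. The yield of $\langle2\rangle$ already has $k+1$ intervals, and an outside child would add another.

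It follows that an arc from $\langle2\rangle$ in one site to a word $\langle r\rangle$, $r\ge1$, in another touches both sites. At the second site it conflicts with every state.

Let $y$ have $m$ words. Draw sites $f(1)<\dots<f(m)$ independently and uniformly from disjoint ranges of length $\Theta(n)$. Copy $y$ onto the words $u^*=\langle2\rangle$ of these sites, and give all other sites independent uniform states. Attach each word that still lacks a head to the nearest $u^*$ on its left, or to $1^*$ if there is none.

This replaces each word of $y$ by an interval, in which every new child of $u^*$ has a contiguous yield. Well-nestedness and the gap bound are preserved. With projective states, the new arcs cross nothing. So the new tree stays in the class.

The copied arcs represent the arcs of $y$. The arc from $u^*$ to word $\langle1\rangle$ of site $f(u+1)$ represents the transition $(u,u+1)$. Lemma 3 with $H=G_y$ and $X_u=\{f(u)\}$ gives the claimed bound.

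It remains to find trees of large treewidth. The projective tree $1\to2,\ 1\to3$ has graph $K_3$. The 1-endpoint-crossing tree $1\to3,\ 1\to4,\ 4\to2$ has graph $K_4$. For the third class, lay out $2k+4$ *zones*:

$$(O\bullet A)(A\bullet B)(B\bullet O)(O\bullet B)(B\bullet A)(A\bullet O)\ \big[(O\bullet A)(A\bullet O)\big]^{k-1}.$$

Each letter stands for a run of words. Each bullet is one word, except that the first consists of three words $d\,h\,d'$.

For each letter, choose a sequence of its runs in which every two of them are consecutive at least once. Give each run one word per occurrence. Follow the sequence, taking at each step an unused word of the indicated run and making it the head of the word taken before it. For $A$ and $B$, take the word farthest from the zone's bullet. For $O$, take the nearest. This builds three chains.

The children of $h$ are the tops of the $A$ and $B$ chains, the single-word bullets, and $d$. Make $d'$ a child of $d$, and $h$ a child of the bottom of the $O$ chain.

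The $A$ runs form $k+1$ adjacent pairs, and each yield in the $A$ chain meets each pair in at most one interval. The yields in the $B$ chain, and that of $d$, have at most two intervals. The yield of $h$ has $k+1$ intervals, which the $O$ chain only extends. So the gap degree is at most $k$.

The tree branches only at $h$. All $B$ words lie between two successive $A$ words, and $d,d'$ precede both of these chains. So the tree is well-nested.

Each zone is connected in $G_y$, and the arc $dd'$ keeps the first connected after $h$ is removed. Any two zones share a letter and are therefore joined by an arc. Finally, $h$ has a child in every zone. This is a $K_{2k+5}$ minor.

The lower bounds now match the cited programs. Consequently the three classes have widths exactly $2$, $3$ and $2k+4$. They are definable, so Lemma 1 supplies unambiguous programs. ∎

For $k=1$, Satta and Kuhlmann (2013) improved on $O(n^7)$ by restricting the class of trees. Theorem 3 shows that a dynamic program cannot do so for the full class.

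### Richer Scores

With tags, Theorem 1 reduces other optimality questions to small examples.

*Grandparent scores.* This projective scheme is stretchable by inserting leaves. For the tree $1\to2\to3\to4$ with $1\to5$, contracting the transition $(4,5)$ gives $K_4$. The $O(n^4)$ parsers of Carreras (2007) and Koo and Collins (2010) therefore have the optimal exponent.

*Arcs with headed spans.* Here each word forms a part with the two ends of its yield. To stretch a tree, attach the new words between $u$ and $u+1$ as one subtree to their lowest common ancestor. Then make the first new word the root, with the old root and the remaining outer words as its children. The tree $1\to3,\ 3\to2,\ 3\to4$ has graph $K_4$. So the $O(n^4)$ algorithm of Yang and Tu (2022) also has the optimal exponent.

### Scope of the Bounds

The lower bounds concern dynamic programs that are exact for arbitrary scores. They do not cover subtraction, score-dependent search or specially parameterized scores. Algebraic methods can give polynomial savings even for min-plus problems (Alman and Vassilevska Williams 2026), and we make no claim about such algorithms. The constants in Lemma 1 can be very large, whereas the $O(n^3L^2)$ program for DGM is a small modification of Eisner's parser. We have not evaluated the joint models empirically.

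## Conclusion

We determined the cost of predicting dependency trees and named entities together by dynamic programming. Valid spans reduce it from $\Theta(n^3L^3)$ to $\Theta(\min(n^3L^2,n^4))$, and single-arc spans reduce it to the cost of parsing alone. More generally, treewidth gives the exact exponent of every definable, stretchable scheme with tags, for both decoding and training. It remains open to characterize schemes that are not stretchable, and to measure how many of the entities lost to parser errors a joint model recovers.
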